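# Sharp tolerances for cancelling errors in the proximal point method with remotest set control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large the errors of the proximal point method with remotest set control may be when they partly cancel. Suppose that a solution lies within distance $M$ of the starting point in a Hilbert space and that $0<\varepsilon\le M/16$. Suppose also that any $L$ consecutive errors have a sum of norm at most $\omega(L)$, where $\omega$ is concave and nondecreasing. In the worst case over problems and dimensions, and up to absolute constants, the method reaches residual $\varepsilon$ for maximal monotone operators exactly when $\omega(M/\varepsilon)\lesssim\varepsilon$. For convex feasibility it does so exactly when $\sum_{1\le 2^j\le M^2/\varepsilon^2}2^{-j/2}\omega(2^j)\lesssim\varepsilon$. The second condition is sufficient for any finite number of sets, and necessary already for a hyperplane and a polyhedral cone. For pairwise orthogonal errors, the largest admissible norms are of order $\varepsilon^{3/2}M^{-1/2}$ and $\varepsilon/\log(M/\varepsilon)$, respectively.

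**Keywords.** Alternating projections; Computational errors; Lower bound; Monotone operator; Remotest set control.

**2020 Mathematics Subject Classification.** 47H05, 47J25, 90C25.

## 1. Introduction

The classical theory of the proximal point method requires summable errors [7]. Bounded nonsummable errors were treated in [9] and, by Tikhonov regularization, in [5]. Zaslavski [10] studied the method with remotest set control under two perturbations: errors of norm at most $\delta$, and an inconsistency $\delta_*$ of the problem. He showed that an $\varepsilon$-approximate solution appears when both are at most of order $\varepsilon^2/M$.

These two perturbations are the ends of one scale. Errors with bounded partial sums act like an inconsistency, whereas the errors allowed in [10] may accumulate linearly. We find the sharp tolerance along the whole scale.

Let $X$ be a real Hilbert space. Let $\mathscr L_1$ be a finite family of maximal monotone operators and $\mathscr L_2$ a finite family of self-maps of $X$, not both empty. Write $Z(T)$ for the zero set of $T\in\mathscr L_1$ or the fixed point set of $T\in\mathscr L_2$, and assume that these sets are nonempty. Fix $\bar c\in(0,1]$, with $\bar c=1$ if $\mathscr L_2=\emptyset$. Each $S\in\mathscr L_2$ is assumed to satisfy
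$$\|Sx-z\|^2\le\|x-z\|^2-\bar c\|x-Sx\|^2\quad\text{whenever }x\in X,\ Sz=z.\tag{1}$$
For $T\in\mathscr L_1$, the resolvent $P_{c,T}=(I+cT)^{-1}$ has fixed point set $Z(T)$ and satisfies (1) with constant $1$.

Fix $\bar\lambda>0$. At step $k$, represent each $T\in\mathscr L_1$ by a resolvent with some parameter $c\ge\bar\lambda$. Among these resolvents and the members of $\mathscr L_2$, let $S_k$ be any map that moves $x_k$ farthest. A *trajectory*, its *errors* $e_k$ and its *residuals* $r_k$ are given by
$$x_{k+1}=S_kx_k+e_k,\qquad r_k=\|x_k-S_kx_k\|.$$
Put $D(w)=\max_T d(w,Z(T))$. As in [10], we assume only near consistency: for some $z_*\in X$,
$$\|x_0-z_*\|\le M,\qquad D(z_*)\le\delta_*.\tag{2}$$

The target in [10] is the set $\tilde F_\varepsilon$ of points $x$ with two properties. First, $\|x-Tx\|\le\varepsilon$ for every $T\in\mathscr L_2$. Second, every $T\in\mathscr L_1$ has a pair $v\in Ty$ with $\|x-y\|,\|v\|\le\varepsilon$. Taking $y=P_{c,T}x_k$ shows that $r_k\le\varepsilon\min\{1,\bar\lambda\}$ implies $x_k\in\tilde F_\varepsilon$. Conversely, if all parameters equal $1$, then $x_k\in\tilde F_\varepsilon$ implies $r_k\le3\varepsilon$, because $P_{1,T}$ is nonexpansive and maps $y+v$ to $y$. We therefore measure accuracy by $r_k$.

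In a *convex feasibility problem*, $\mathscr L_2=\emptyset$ and $\mathscr L_1$ consists of normal cones of closed convex sets. The resolvents are then projections, and $r_k=D(x_k)$.

A *modulus* is a concave nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. In particular, $\omega(t)/t$ is nonincreasing. The errors *have modulus* $\omega$ if
$$\|e_k+\dots+e_{k+L-1}\|\le\omega(L)\qquad(k\ge0,\ L\ge1).\tag{3}$$
The hypothesis of [10] is the case $\omega(t)=\delta t$. Define
$$\Phi(t)=\sum_{j\ge0,\ 2^j\le t}2^{-j/2}\omega(2^j).$$

We show that the decisive quantity is $\omega(M/\varepsilon)$ for general operators and $\Phi(M^2/\varepsilon^2)$ for convex sets. For $\delta_*=0$ and $\varepsilon\le M/16$, the table gives the order of the largest $\delta$ that guarantees $r_q\le\varepsilon$ for some $q$. The implied constants depend only on $\alpha$.

| Errors | Maximal monotone operators | Convex sets |
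|---|---|---|
| $\omega(t)=\delta t^\alpha$, $0\le\alpha<1/2$ | $\varepsilon(\varepsilon/M)^\alpha$ | $\varepsilon$ |
| $\omega(t)=\delta\sqrt t$, or pairwise orthogonal of norm $\le\delta$ | $\varepsilon(\varepsilon/M)^{1/2}$ | $\varepsilon/\log(M/\varepsilon)$ |
| $\omega(t)=\delta t^\alpha$, $1/2<\alpha\le1$ | $\varepsilon(\varepsilon/M)^\alpha$ | $\varepsilon(\varepsilon/M)^{2\alpha-1}$ |

The main contribution is the last column (Theorems 3.3 and 3.4). It comes from applying the near-consistency hypothesis of [10] to the trajectory itself. Under remotest set control, each $x_k$ can serve as $z_*$, with $\delta_*=r_k$. This limits the displacement over $L$ steps to order $\sqrt L$, and hence limits how strongly the errors can correlate with the trajectory.

Our lower bounds concern this iteration, not arbitrary algorithms. The examples for convex sets use a dimension that grows with $M/\varepsilon$.

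Conditions on partial sums of errors go back to stochastic approximation [4]. The closest quantitative work known to us is [3], on gradient descent with correlated noise; the splitting in Theorem 3.1 is akin to its restarted virtual iterates. Lemma 2.2 is a discrete form of Young's argument [8]. The series $\Phi(\infty)$ has the form of the Maxwell–Woodroofe series [6]. Planar rotations are a known worst case for the exact proximal point method [2]. For recent convergence results on remotest control, see [1].

## 2. Auxiliary results

**Lemma 2.1.** *Along any trajectory, for all $w\in X$ and $k\ge0$,*
$$\|S_kx_k-w\|^2\le\|x_k-w\|^2-\bar c\,r_k^2+2r_kD(w).$$

*Proof.* The function $w\mapsto\|x_k-w\|^2-\|S_kx_k-w\|^2$ is affine, with gradient of norm $2r_k$. By (1), it is at least $\bar c\,r_k^2$ on the fixed point set of $S_k$. That set is at distance at most $D(w)$ from $w$. □

**Lemma 2.2.** *Assume (3). Let $0\le a<b$, $L=b-a$, $W\ge\Phi(L)$, $w\in X$ and $R=\max_{a\le l<b}\|x_l-w\|$. Then*
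$$\sum_{l=a}^{b-1}\langle e_l,x_l-w\rangle\le2\sqrt L\,WR+\sum_{1\le2^j<L}\frac{\omega(2^j)}{2^{j+1}}\sum_{m=a}^{b-1-2^j}\|x_{m+2^j}-x_m\|.$$

*Proof.* Put $v_l=x_l-w$ for $a\le l<b$, and $v_l=0$ for $l<a$. The averages $2^{-j}\sum_{i=0}^{2^j-1}v_{l-i}$ equal $v_l$ for $j=0$ and tend to $0$ as $j\to\infty$. Telescoping them gives
$$v_l=\sum_{j\ge0}2^{-j-1}\sum_{i=0}^{2^j-1}(v_{l-i}-v_{l-i-2^j}).$$
Consequently,
$$\sum_{l=a}^{b-1}\langle e_l,v_l\rangle=\sum_{j\ge0}2^{-j-1}\sum_{m=a}^{b-1}\Big\langle\sum_{m\le l<\min\{b,m+2^j\}}e_l,\ v_m-v_{m-2^j}\Big\rangle.$$
Each inner sum of errors has norm at most $\omega(\min\{2^j,L\})$. The indices $m\ge a+2^j$ give the double sum in the statement. The other indices contribute at most
$$R\Big(\tfrac12\sum_{2^j\le L}\omega(2^j)+L\,\omega(L)\sum_{2^j>L}2^{-j-1}\Big)\le R\big(\tfrac12\sqrt L\,W+\omega(L)\big).$$
If $2^J\le L<2^{J+1}$, then $\omega(L)\le L2^{-J}\omega(2^J)\le\sqrt{2L}\,W$. Since $\frac12+\sqrt2<2$, the estimate follows. □

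**Lemma 2.3.** *For every modulus $\omega$ and integer $J\ge0$, there are $\mu_0,\dots,\mu_J\ge0$ such that*
$$\sum_{j=0}^J\mu_j\min\{t,2^j\}\le\omega(t)\quad(t\ge0),\qquad\Phi(2^J)\le6\sum_{j=0}^J2^{j/2}\mu_j.$$

*Proof.* Interpolate $\omega$ linearly at $0,1,2,4,\dots,2^J$ and continue by a constant. The resulting function is concave and at most $\omega$. It equals $\sum_j\mu_j\min\{t,2^j\}$, where $\mu_j$ is the drop in slope at $2^j$. Evaluation at the nodes gives
$$\Phi(2^J)=\sum_{j=0}^J2^{j/2}\mu_j\sum_{i=0}^J2^{-|i-j|/2},$$
and each inner sum is below $3+2\sqrt2<6$. □

Fix a smooth real function $\chi$, supported in $[0,1]$, with $\int\chi^2=1/2$. Put
$$\psi(u)=\chi(u)-\chi(u-1),\qquad\rho(t)=\int\psi(u)\psi(u-t)\,du,$$
$$H_j(l)=4^j\big[\rho(2^{-j}(l+1))-\rho(2^{-j}l)+1-\rho(2^{-j})\big].$$

**Lemma 2.4.** *There is $\Gamma\ge1$ such that, for all real $t$ and all integers $j\ge0$ and $l$,*
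$$\Gamma^{-1}\min\{t^2,1\}\le1-\rho(t)\le\Gamma t^2,\tag{4}$$
$$|H_j(l)-\rho''(0)l|\le\Gamma2^{-j}l^2,\tag{5}$$
$$|H_j(l)|\le\Gamma\min\{|l|,2^j\},\qquad|H_j(l)|\le\Gamma\ \text{ if }|l|>2^{j+1}.\tag{6}$$

*Proof.* The function $\rho$ is smooth and even, and it vanishes for $|t|\ge2$. Moreover, $\rho(0)=1$, $\rho''(0)=-\int(\psi')^2<0$, and $\rho(t)<1$ for $t\ne0$. These facts give (4). Next,
$$H_j(l)=\int_0^1\!\int_0^l\rho''(2^{-j}(u+v))\,dv\,du.$$
Boundedness of $\rho'''$ gives (5), and boundedness of $\rho''$ and $\rho'$ gives the first part of (6). If $|l|>2^{j+1}$, then $H_j(l)=4^j(1-\rho(2^{-j}))$, which is bounded by (4). □

## 3. The main results

We begin with general operators. For $\omega(t)=\delta t$, the first theorem recovers the orders of the error tolerance and iteration count in [10], while allowing $\delta_*$ to be linear in $\varepsilon$.

**Theorem 3.1.** *Let a trajectory satisfy (2) and (3). Suppose that $0<\varepsilon\le M$, $\delta_*\le\bar c\varepsilon/8$ and $\omega(M/\varepsilon)\le\bar c\varepsilon/16$. Then $r_q\le\varepsilon$ for some $q\le32M^2/(\bar c\varepsilon^2)$.*

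*Proof.* Put $L=\lceil M/\varepsilon\rceil$, $E_k=\sum_{l<k}e_l$, and
$$a_k=\frac{E_{k+L}-E_k}{L},\qquad b_k=\frac1L\sum_{i=0}^{L-1}(E_k-E_{k+i}).$$
Then $e_k=a_k+b_{k+1}-b_k$, and
$$\|a_k\|\le\frac{\omega(L)}L\le\frac{\bar c\varepsilon^2}{16M},\qquad\|b_k\|\le\omega(L)\le\frac{\bar c\varepsilon}8.$$
Set $w_k=z_*+b_k$ and $u_k=x_k-w_k$. We have $D(w_k)\le\bar c\varepsilon/4$, $\|u_0\|\le2M$, and $u_{k+1}=S_kx_k-w_k+a_k$.

If $r_k>\varepsilon$, Lemma 2.1 gives $\|S_kx_k-w_k\|^2\le\|u_k\|^2-\bar c\varepsilon^2/2$. If also $\|u_k\|\le2M$, it follows that
$$\|u_{k+1}\|\le\|u_k\|-\frac{\bar c\varepsilon^2}{8M}+\|a_k\|\le\|u_k\|-\frac{\bar c\varepsilon^2}{16M}.$$
This can happen at most $32M^2/(\bar c\varepsilon^2)$ times in succession. □

**Theorem 3.2.** *Let $\omega$ be a modulus, $0<\varepsilon\le M/16$ and $\omega(M/\varepsilon)\ge32\bar c\varepsilon$. Then some linear map of the plane satisfying (1) has a trajectory with $\|x_0\|\le M$, errors of modulus $\omega$, and $r_k=4\varepsilon$ for all $k$.*

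*If $\bar c=1$, the same sequence is a trajectory, with all proximal parameters equal to $1$, for one linear maximal monotone operator. It is also such a trajectory for a finite family of subdifferentials with common zero $0$.*

*Proof.* Identify the plane with $\mathbb C$. Let $m$ be the largest integer with $t:=\sin(\pi/m)\ge4\varepsilon/M$. Then $m\ge12$, $t<8\varepsilon/M$ and $t<1/2$. Put
$$\eta=(1+\bar c)t/2,\qquad\zeta=1-t\eta+it\sqrt{1-\eta^2}=|\zeta|e^{i\theta}.$$
Since $|1-\zeta|=t$ and $|\zeta|^2=1-\bar c t^2$, multiplication by $\zeta$ satisfies (1).

Let $R=4\varepsilon/t\le M$ and $x_k=Re^{ik\theta}$. Then $r_k=4\varepsilon$ and $e_k=R(1-|\zeta|)e^{i(k+1)\theta}$. We have $1-|\zeta|\le\bar ct^2$ and $|1-e^{i\theta}|\ge t-t^2\ge t/2$. Thus any $L$ consecutive errors have a sum of norm at most
$$R\bar ct^2\min\{L,4/t\}\le32\bar c\varepsilon\min\{L\varepsilon/M,1\}\le\omega(L).$$

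If $\bar c=1$, then $\theta=\pi/m$ and $\zeta=e^{i\theta}\cos\theta$. Multiplication by $\zeta$ is the resolvent of the skew map $x\mapsto-i(\tan\theta)x$.

For the last assertion, take the $m$ lines $\ell_j=\mathbb Re^{ij\theta}$ and the functions $f_j=4\varepsilon\,d(\cdot,\ell_j)$. The resolvent of $\partial f_j$ moves $x$ straight towards $\ell_j$ through the distance $\min\{4\varepsilon,d(x,\ell_j)\}$. Since $d(x_k,\ell_{k+1})=4\varepsilon$, the index $k+1$ is an admissible remotest choice, and its resolvent maps $x_k$ to $\zeta x_k$. □

For convex sets the tolerance can be much larger. The next theorem needs only an error bound for each operator separately, and no regularity of the intersection.

**Theorem 3.3.** *Let a trajectory satisfy (2) and (3). Suppose that $D(x_k)\le Kr_k$ for all $k$, where $K\ge1$. Then, for every $n\ge1$,*
$$\frac1n\sum_{k=0}^{n-1}r_k^2\le\frac{4M^2}{\bar cn}+\frac{16\delta_*^2}{\bar c^2}+\frac{104K^2}{\bar c^3}\Phi(n)^2.\tag{7}$$
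*In particular, for a convex feasibility problem with $0<\varepsilon\le M$, $\delta_*\le\varepsilon/8$ and $\Phi(M^2/\varepsilon^2)\le\varepsilon/256$, there is $q<9M^2/\varepsilon^2$ with $r_q\le\varepsilon$.*

*Proof.* Put $W=\Phi(n)$, $A=K/\sqrt{\bar c}$ and $\gamma=K/\bar c$. We first prove, by induction on $L\in\{1,\dots,n\}$, that
$$\|x_{a+L}-x_a\|\le\sqrt L\,(Ar_a+8\gamma W)\qquad(a\ge0).\tag{8}$$

Assume (8) for all lengths smaller than $L$; for $L=1$ this assumption is empty. Since $\|e_l\|\le W$, Lemma 2.1 gives, for every $w$,
$$\|x_{l+1}-w\|^2\le\|x_l-w\|^2-\bar cr_l^2+2(D(w)+W)r_l+W^2+2\langle e_l,x_l-w\rangle.$$
Sum over $a\le l<b=a+L$ and apply Lemma 2.2. By the induction hypothesis, the double sum in that lemma is at most $\frac W2\sum_{l=a}^{b-1}(Ar_l+8\gamma W)$. Using $A,\gamma\ge1$, and with $R$ as in the lemma, we obtain
$$\|x_b-w\|^2\le\|x_a-w\|^2+4\sqrt L\,WR+\sum_{l=a}^{b-1}\Big[-\bar cr_l^2+(2D(w)+3AW)r_l+9\gamma W^2\Big].\tag{9}$$

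Take $w=x_a$. Then $D(w)\le Kr_a$, and $R\le\sqrt L(Ar_a+8\gamma W)$ by the induction hypothesis. Since $-\bar cr^2+\beta r\le\beta^2/(4\bar c)$,
$$\begin{aligned}\frac{\|x_b-x_a\|^2}L&\le4W(Ar_a+8\gamma W)+\big(Ar_a+\tfrac32\gamma W\big)^2+9\gamma W^2\\&\le A^2r_a^2+7A\gamma r_aW+44\gamma^2W^2\\&\le(Ar_a+8\gamma W)^2.\end{aligned}$$
This proves (8). Hence (9) holds for all $L\le n$.

Now take $a=0$ and $w=z_*$ in (9), and put $R_n=\max_{l\le n}\|x_l-z_*\|$. We use the inequalities
$$4\sqrt n\,WR_n\le\tfrac12R_n^2+8nW^2,\qquad(2\delta_*+3AW)r_l\le\tfrac{\bar c}2r_l^2+\frac{4\delta_*^2}{\bar c}+9\gamma^2W^2.$$
For $0\le b\le n$, they give
$$\|x_b-z_*\|^2+\frac{\bar c}2\sum_{l<b}r_l^2\le\tfrac12R_n^2+Q,\qquad Q:=M^2+n\Big(\frac{4\delta_*^2}{\bar c}+26\gamma^2W^2\Big).$$
Maximizing over $b$ yields $R_n^2\le2Q$. Taking $b=n$ then yields $\sum_{l<n}r_l^2\le4Q/\bar c$, which is (7).

For convex sets, $K=\bar c=1$. Take $n=\lceil8M^2/\varepsilon^2\rceil\le9M^2/\varepsilon^2$. Consecutive terms of $\Phi$ grow by a factor of at most $\sqrt2$, so $\Phi(16t)\le12\Phi(t)$ for $t\ge1$. The three terms on the right of (7) are therefore at most $\varepsilon^2/2$, $\varepsilon^2/4$ and $\varepsilon^2/4$. □

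For every modulus, the whole sum $\Phi$ is needed, even when there are only two sets.

**Theorem 3.4.** *There is an absolute constant $C_0$ with the following property. Let $\omega$ be a modulus, $0<\varepsilon\le M/4$ and $\Phi(M^2/\varepsilon^2)\ge C_0\varepsilon$. Then a Euclidean space of dimension at most $8M^2/\varepsilon^2+1$ contains a polyhedral cone and a hyperplane through $0$ for which the method has a periodic trajectory with $\|x_0\|\le M$, errors of modulus $\omega$, and $r_k\ge2\varepsilon$ for all $k$.*

*Proof.* Put $\kappa=1/(100\Gamma^2)$ and $C_0=36\sqrt{8/\kappa}$.

*Step 1: the scales.* Choose $J$ with $2^J\le M^2/\varepsilon^2<2^{J+1}$, and take the numbers $\mu_j$ from Lemma 2.3. Put
$$\nu_j=2^{j/2}\mu_j,\qquad U_j=\nu_0+\dots+\nu_j,\qquad U_{-1}=0.$$
Then $U_J\ge C_0\varepsilon/6$. Let $p\le J$ be the largest index with $\nu_p>U_{p-1}/4$. It exists because the first nonzero $\nu_j$ satisfies this inequality.

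We have $U_p<5\nu_p$, and $U_j\le\frac54U_{j-1}$ for $p<j\le J$. Also $\nu_jU_j\ge(U_j^2-U_{j-1}^2)/2$. Hence, for $p\le i\le J$,
$$\sum_{j=i}^J2^{-j}U_j^2\le5\cdot2^{-i}U_i^2,\qquad\sum_{j=p}^i\nu_jU_j\ge\frac{U_i^2}5.\tag{10}$$
From now on, unmarked sums over $j$ run from $p$ to $J$.

*Step 2: the vectors.* Let $N=2^{J+2}$ and $G=\mathbb R/N\mathbb Z$. Take an orthogonal sum of copies of $L^2(G)$, one for each $j$. For $k\in\mathbb Z$, let $\xi_k^j$ be the periodization of $u\mapsto2^{-j/2}\psi(2^{-j}(u-k))$, placed in the $j$th copy. Since $\rho$ vanishes outside $(-2,2)$,
$$\langle\xi^j_k,\xi^j_{k+l}\rangle=\rho(2^{-j}l)\qquad(|l|\le N/2).$$
Everything below, apart from periodicity and finiteness of the dimension and of the number of constraints, also holds for $G=\mathbb R$ and $N=\infty$. We use that variant in Theorem 3.5.

By (10), the number $\beta=\kappa2^{3p/2}U_p^{-1}\sum_j2^{-j}U_j^2$ satisfies
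$$0<\beta\le25\kappa2^p\mu_p.\tag{11}$$
Define
$$y_k=\kappa\sum_j2^{j/2}U_j\xi_k^j,\qquad h_k=\sum_j\mu_j\xi_k^j+\beta(\xi_k^p-\xi_{k-1}^p),\qquad g_k=y_{k-1}-y_k+h_k.$$
Translation by $1$ is an isometry that increases all lower indices by one. Thus $\langle g_k,y_l\rangle$ depends only on $l-k$ modulo $N$.

*Step 3: a convexity inequality.* We claim that
$$\langle g_k,y_l-y_k\rangle\le0\qquad\text{for all }k,l.\tag{12}$$
It suffices to consider $k=0$ and $-N/2\le l<N/2$ with $l\ne0$. Observe that
$$\langle\xi^j_{-1}-\xi^j_0,\ \xi^j_l-\xi^j_0\rangle=4^{-j}H_j(l).$$
By the choice of $\beta$, we get $\langle g_0,y_l-y_0\rangle=\kappa^2\Sigma_1-\kappa\Sigma_2$, where
$$\Sigma_1=\sum_j2^{-j}U_j^2\big(H_j(l)-H_p(l)\big),\qquad\Sigma_2=\sum_j\nu_jU_j\big(1-\rho(2^{-j}l)\big).$$

Suppose first that $|l|<2^p$. By (5), $|H_j(l)-H_p(l)|\le2\Gamma2^{-p}l^2$. Together with (4) and (10), this gives
$$|\Sigma_1|\le10\Gamma U_p^2(2^{-p}l)^2,\qquad\Sigma_2\ge\frac{U_p^2(2^{-p}l)^2}{5\Gamma}.$$

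Otherwise, let $i$ be the largest index in $[p,J]$ with $2^i\le|l|$. By (4) and (10), $\Sigma_2\ge U_i^2/(5\Gamma)$. We bound $\Sigma_1$ in four parts, using (6) and (10).

- The terms containing $-H_p(l)$ contribute at most $5\Gamma U_p^2\le5\Gamma U_i^2$.
- For $i\le j\le J$ we have $\min\{|l|,2^j\}\le2^{i+1}$. These terms $H_j(l)$ contribute at most $10\Gamma U_i^2$.
- The term $H_{i-1}(l)$, if present, contributes at most $\Gamma U_i^2$.
- For $j\le i-2$ we have $|l|>2^{j+1}$. These terms $H_j(l)$ contribute at most $2\Gamma U_i^2$.

Hence $|\Sigma_1|\le18\Gamma U_i^2$. In both cases $\kappa|\Sigma_1|\le\Sigma_2$, which proves (12).

*Step 4: size estimates.* The term containing $\beta$ makes a nonnegative contribution to $\langle g_0,y_0\rangle$. By (4) and (10),
$$\langle g_0,y_0\rangle\ge\kappa\sum_j\nu_jU_j-\kappa^2\Gamma\sum_j2^{-j}U_j^2\ge\kappa U_J^2\Big(\frac15-\frac1{20}\Big)\ge\frac{\kappa U_J^2}8.$$
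Put $r=\langle g_0,y_0\rangle^{1/2}$. Then
$$r\ge6\varepsilon,\qquad\|y_0\|^2\le2\kappa^22^JU_J^2\le16\kappa2^Jr^2.\tag{13}$$

The definition of $\psi$ gives $\xi_k^j=\eta_k^j-\eta^j_{k+2^j}$, where the $\eta_k^j$ are the corresponding translates of a dilate of $\chi$ and have norm below $1$. By telescoping, a sum of $L$ consecutive vectors $\xi_k^j$ has norm at most $2\min\{L,2^j\}$. Also, by (4) and the triangle inequality,
$$\|\xi^p_{k+L}-\xi_k^p\|\le2\Gamma2^{-p}\min\{L,2^p\}.$$
Lemma 2.3 and (11) now yield
$$\|h_k+\dots+h_{k+L-1}\|\le2\omega(L)+50\kappa\Gamma\mu_p\min\{L,2^p\}\le3\omega(L).$$

Multiply $y_k,g_k,h_k$ and $r$ by $2\varepsilon/r\le1/3$, keeping the notation. Then $r=2\varepsilon$, the sequence $(h_k)$ has modulus $\omega$, and (12) still holds. By (13),
$$\|y_0\|^2+r^2\le0.64M^2+4\varepsilon^2\le M^2.$$

*Step 5: the two sets.* Let $Y$ be the closed span of all $y_k$ and $g_k$. Its dimension is at most $2N\le8M^2/\varepsilon^2$. In $Y\times\mathbb R$, define
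$$C_1=\{(y,t):\langle g_k,y\rangle\le rt\text{ for all }k\},\qquad C_2=Y\times\{0\},$$
$$x_{2k}=(y_k,r),\qquad x_{2k+1}=(y_k+h_{k+1},0).$$
By (12), $x_{2k}\in C_1$, and the $k$th constraint is active at this point.

The projection of $x_{2k}$ onto $C_2$ is $(y_k,0)$, so $e_{2k}=(h_{k+1},0)$. Furthermore,
$$x_{2k+1}-x_{2k+2}=(g_{k+1},-r)$$
is the outer normal of a constraint active at $x_{2k+2}$. Thus $x_{2k+2}$ is the projection of $x_{2k+1}$ onto $C_1$, and $e_{2k+1}=0$.

Each iterate lies in one set and is at distance at least $r=2\varepsilon$ from the other. The sequence therefore obeys remotest set control, and its errors have modulus $\omega$. □

Substituting $\omega(t)=\delta t^\alpha$ in Theorems 3.1–3.4 gives the entries of the table for power moduli. Pairwise orthogonal errors of norm at most $\delta$ have modulus $\delta\sqrt t$, so Theorems 3.1 and 3.3 apply to them. Exact orthogonality gives no further gain.

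**Theorem 3.5.** *There is an absolute constant $C_*$ with the following property. Let $0<\varepsilon\le M/16$. In each case below there is a problem in $\ell^2$ with solution $0$, and a trajectory with $\|x_0\|\le M$ whose errors are pairwise orthogonal and have norm $\delta$.*

(i) *If $\delta\ge C_*\varepsilon^{3/2}M^{-1/2}$, the problem consists of one linear maximal monotone operator, the proximal parameter is $1$, and $r_k\ge4\varepsilon$ for all $k$.*

(ii) *If $\delta\ge C_*\varepsilon/\log(M/\varepsilon)$, the problem consists of two closed convex cones, and $r_k\ge2\varepsilon$ for all $k$.*

*Proof.* It suffices to find such trajectories in a separable space $X$, with orthogonality replaced by
$$\Big\|\sum_kt_ke_k\Big\|^2\le\delta^2\sum_kt_k^2\tag{14}$$
for all finitely supported real sequences $(t_k)$. This reduction is the classical completion to an orthogonal system. The matrix $\delta^2I-(\langle e_k,e_l\rangle)$ is positive semidefinite, so it is the Gram matrix of some vectors $e_k'\in\ell^2$. Pass to $X\times\ell^2$, extending each operator by zero on the second factor; a set $C$ becomes $C\times\ell^2$. The errors $(e_k,e_k')$ are orthogonal and have norm $\delta$, and the residuals are unchanged.

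(i) Put $\theta=8\varepsilon/M$, and regard complex $L^2[\theta,2\theta]$ as a real Hilbert space. Let $T$ be multiplication by $-i\tan u$, and let $x_k(u)=M\theta^{-1/2}e^{iku}$. The resolvent is multiplication by $e^{iu}\cos u$. Hence $r_k\ge M\sin\theta\ge4\varepsilon$ and $e_k=(1-\cos u)x_{k+1}$. By Parseval's identity, the left side of (14) is at most $8\pi M^2\theta^3\sum_kt_k^2$, as required.

(ii) Use the construction of Theorem 3.4 with $G=\mathbb R$ and $\omega(t)=\sigma\sqrt t$, where $\sigma=C_0\varepsilon/(J+1)$. Below, $C$ denotes absolute constants. Lemma 2.3 gives $2^{j/2}\mu_j\le\sigma$.

Put $\tau(u)=\sum_kt_ke^{-iku}$. By (11), the Fourier transform of the $j$th component of $\sum_kt_kh_k$ has absolute value at most
$$\sigma|\tau(u)|\,(1+|2^ju|)\,|\hat\psi(2^ju)|.$$
Since $\psi$ is smooth, compactly supported and has integral zero,
$$(1+|u|)|\hat\psi(u)|\le C\min\{|u|,|u|^{-1}\}.$$
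Summing the squares over $j$ and using the $2\pi$-periodicity of $\tau$, we obtain
$$\Big\|\sum_kt_kh_k\Big\|^2\le C\sigma^2\int_{\mathbb R}|\tau(u)|^2\min\{1,u^{-2}\}\,du\le C\sigma^2\sum_kt_k^2.$$
Finally, $J+1>2\log_2(M/\varepsilon)$, so (14) holds when $C_*$ is large enough. □

**Remark 3.6.** Both the error bound and the control are essential in Theorem 3.3. For $\omega(t)=32\varepsilon\min\{t\varepsilon/M,1\}$, we have $\Phi(\infty)=O(\varepsilon^{3/2}M^{-1/2})$. Yet the subdifferentials in Theorem 3.2 keep $r_k=4\varepsilon$ forever. The same sequence is generated by inexact *cyclic* projections onto the lines $\ell_j$, and each of its points is at distance at least $M/4$ from one of those lines.
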